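# Polynomial-Time Two-Channel Blind Deconvolution of Sparse Filters with Random Amplitudes from Consecutive Fourier Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**—In compressive multichannel blind deconvolution, an unknown source drives several $L$-sparse filters, and only a few Fourier samples of each output are observed. It is known that $2L^2$ samples from each of two coprime channels determine the filters, but that result provides no efficient algorithm. We give polynomial-time algorithms for two channels that use one fixed block of consecutive frequencies. The source is arbitrary, provided that it does not vanish on the block, and the delays need not lie on a grid. We assume that the tap amplitudes are independent, bounded and not concentrated, and that the frequency spacing is at most the reciprocal of the delay range. For independent delays with bounded densities, $O(L)$ samples per channel suffice with high probability, with polynomial noise amplification. This order is optimal. We also treat every fixed configuration of delays. If the problem with a *known* source is polynomially well conditioned with $J$ consecutive samples, then with high probability $J^{1+o(1)}$ noiseless samples suffice to solve the blind problem to inverse-polynomial accuracy. The proofs rest on a procedure that converts the ratio of two channels into the ratios of their clusters of taps.

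## I. Introduction

Radar, sonar and ultrasound receivers record a few delayed copies of one waveform. When the waveform is unknown, estimating the delays and amplitudes is a sparse multichannel blind deconvolution (MBD) problem. The cost of a receiver grows with the number of channels and with the number of samples per channel, so both should be small.

With a known source, Prony's method efficiently recovers an $L$-sparse filter from $2L$ consecutive Fourier samples. Mulleti, Lee and Eldar [1] studied the blind counterpart. Using the cross-relation of Xu et al. [2], they proved that $2L^2$ samples from each of two coprime channels identify the filters, and that $2L$ are necessary. Their experiments on random filters show the same gap. Exhaustive search succeeded with $2L$ samples, while their iterative methods became reliable only near $2L^2$.

Three questions follow.

1. Can an efficient algorithm work with two channels and $O(L)$ samples?
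2. Can it tolerate noise and delays that lie off the grid?
3. For a given configuration of delays, how many more samples are needed when the source is unknown?

We address these questions for independent, bounded, non-concentrated amplitudes, with a frequency spacing no larger than the reciprocal of the delay range. For random delays, the first two answers are affirmative (Theorem 3). For the third, fix any delays, and suppose that $J$ consecutive samples determine the amplitudes with noise gain at most $\kappa\ge J$ when the source and the delays are known. Then $J(\log\kappa)^{O(\log\log\kappa)}$ sufficiently accurate samples allow efficient blind recovery with error $1/\kappa$ (Theorem 1). If each filter has one tap at distance $\Delta\ge1/\kappa$ from its other taps, then $O(J+\Delta^{-1}\log\kappa)$ samples suffice (Theorem 2). All these guarantees hold with high probability. We do not improve the worst-case identifiability bound of [1].

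The method does not search over sparse supports. We show that any solution of the cross-relation on a low-pass band becomes, after smoothing, the true pair convolved with a common factor. Minimizing the durations forces this factor to be short. A short factor cannot fill the gaps between clusters of taps, so the clusters can be cut apart and treated as new channels with a common source. Repeating this step isolates a single tap. The ratio of a filter to that tap is the filter itself, up to scaling and shift, and a non-blind method completes the recovery.

Section II formulates the problem, Section III states the results, and Section IV compares them with earlier work. Section V gives the algorithms and proves the theorems. Two lemmas are proved in Section VI.

We write $\hat u(\omega)=\int e^{-\mathrm j\omega t}\,du(t)$ for the Fourier transform, $*$ for convolution, and $\dagger$ for the pseudoinverse. Logarithms are natural. The letter $C$ denotes positive absolute constants, which may change between occurrences.

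## II. Compressive MBD from Consecutive Fourier Samples

### A. Problem Statement

For $n=1,2$, the filter $x_n$ consists of $L\ge2$ point masses, called taps, with amplitudes $a_{n\ell}\in\mathbb C$ and delays $\tau_{n\ell}$. Thus $\hat x_n(\omega)=\sum_\ell a_{n\ell}e^{-\mathrm j\omega\tau_{n\ell}}$. We observe $2K+1$ samples per channel:
$$
Y_n(k)=S(k)\big(\hat x_n(k)+\xi_n(k)\big),\qquad |\xi_n(k)|\le\varepsilon,\qquad k=-K,\dots,K. \tag{1}
$$
Here $S$ is the spectrum of the source, and $\xi_n$ is noise measured relative to it. We make the following assumptions.

- **(A1) Sparse filters:** Each filter has $L$ distinct delays in $[0,1]$.
- **(A2) Non-vanishing source:** $S(k)\ne0$ for $|k|\le K$.
- **(A3) Random amplitudes:** The amplitudes are independent, $|a_{n\ell}|\le1$, and $\mathbb P(|a_{n\ell}-c|\le t)\le\rho t$ for all $c\in\mathbb C$ and $t>0$.
- **(A4) Non-blind conditioning:** For some $J\ge L$ and $\kappa\ge\max\{J,\rho,16\}$, both $J\times L$ matrices $V_n=[e^{-\mathrm jk\tau_{n\ell}}]_{0\le k<J,\,\ell}$ have smallest singular value at least $1/\kappa$.

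The source and the noise may depend on the filters. Assumption (A3) permits real amplitudes, such as the uniform amplitudes used in [1] after rescaling. It also permits fixed amplitudes with random perturbations of size about $1/\rho$. Assumption (A4) holds for any distinct delays once $\kappa$ is large enough. It is needed for a noise gain of at most $\kappa$ from $J$ samples even when $S\equiv1$ and the delays are known.

Discrete filters on $\{0,\dots,M-1\}$, sampled with frequency spacing $\omega_0=1/M$, correspond to delays in $\{0,1/M,\dots,(M-1)/M\}$. We call this the *$M$-grid*. This spacing is about $\pi$ times finer than the spacing $2\pi/(2M-1)$ allowed in [1].

### B. Recovery and Computation

The data determine the filters at best up to a common scaling and shift.

**Definition 1 (Recovery Error).** Scale and shift the pair $(x_1,x_2)$ so that the earliest tap of $x_1$ has amplitude $1$ and delay $0$. The *error* of an estimate is its largest absolute error over the delays and amplitudes of this normalized pair.

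The algorithms are deterministic. They receive the data, $L$, $J$, $\kappa$ and, where relevant, $\Delta$ and $M$. Running time counts real arithmetic operations and evaluations of elementary functions. A singular value or eigenvalue decomposition is charged a polynomial in the size of the matrix.

## III. Recovery Guarantees

### A. Arbitrary Delays

**Theorem 1 (Cost of an Unknown Source).** *Suppose that (A1)–(A4) hold. Put $\Psi=(\log\kappa)^{C\log\log\kappa}$ and $K=\lceil J\Psi\rceil$, and let $\varepsilon\le e^{-\Psi}$. With probability at least $1-C/\kappa$ over the amplitudes, an algorithm running in time $\mathrm{poly}(K)$ recovers the filters with error at most $1/\kappa$. If $\varepsilon=0$ and the delays lie on an $M$-grid with $M\le\kappa$, the recovery is exact.*

When $\kappa$ is polynomial in $J$, this gives $K=J^{1+o(1)}$. No condition beyond (A1) and (A4) is placed on the delays. For example, every tap may belong to a cluster much narrower than $1/K$. The noise level tolerated in Theorem 1 is smaller than any inverse polynomial in $\kappa$. One isolated tap per channel, such as a direct path, removes this drawback.

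### B. Filters with an Isolated Tap

A tap is *$\Delta$-isolated* if it lies at distance at least $\Delta$ from every other tap of its filter.

**Theorem 2 (Stable Recovery).** *Suppose that (A1)–(A4) hold and that each filter has a $\Delta$-isolated tap at an unknown position, where $1/\kappa\le\Delta\le1$. Put $K=\lceil C(J+\Delta^{-1}\log\kappa)\rceil$, and let $\varepsilon\le\kappa^{-C}$. With probability at least $1-C/\kappa$, for every $i\ge1$, an algorithm running in time $\mathrm{poly}(K,i)$ recovers the filters with error at most*
$$2^{-i}+\kappa^{C}\varepsilon .$$
*If $\varepsilon=0$ and the delays lie on an $M$-grid, exact recovery takes time $\mathrm{poly}(K,\log M)$.*

**Corollary 1.** *Suppose that (A1)–(A3) hold on an $M$-grid, with $\rho\le M$ and $\varepsilon=0$. Let each filter have a $\Delta$-isolated tap, where $\Delta\ge1/M$, and let the other delays be arbitrary. Then $O(\Delta^{-1}L\log M)$ consecutive samples per channel allow exact recovery, in time polynomial in their number, with probability at least $1-C(3M)^{-L}$.*

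*Proof.* Take $J=L$. The rows of $V_n^{-1}$ are coefficient vectors of Lagrange polynomials and have $\ell_1$ norm at most $(3M)^{L-1}$. Apply Theorem 2 with $\kappa=(3M)^L$. ∎

### C. Random Delays

**Theorem 3 (Linearly Many Samples).** *Suppose that (A2) and (A3) hold. Independently of the amplitudes, let the delays of each filter be either*

1. *independent, with densities on $[0,1]$ bounded by $\rho$; or*
2. *a uniformly random $L$-subset of an $M$-grid with $M\ge L^2$.*

*There is a constant $C_\rho$, depending only on $\rho$, such that the following holds with probability at least $1-C_\rho/L$. For $K=\lceil C_\rho L\rceil$, $\varepsilon\le L^{-C_\rho}$ and every $i\ge1$, the filters are recovered in time $\mathrm{poly}(L,i)$ with error at most $2^{-i}+L^{C_\rho}\varepsilon$. In case 2 with $\varepsilon=0$, exact recovery takes time $\mathrm{poly}(L,\log M)$.*

The order $L$ cannot be reduced, even if the delays are known. With at most $2L-2$ frequencies, the linear equations $\hat x_2\hat y_1=\hat x_1\hat y_2$ have a solution $y$ on the same delays that is not proportional to $x$. For small $t$, the pair $x+ty$ then explains the data with a modified source. For real amplitudes the same argument applies with at most $L-1$ frequencies.

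In the noiseless discrete case, two constructions of [1] carry over. For a finite-length source, the sum-of-sincs kernel of [1, Sec. III] produces (1) from $2K+1$ time samples per channel. Also, once one pair is recovered, $S(k)$ is known on the block, and each further channel needs only $2L$ samples. Hence $N$ channels need $O(NL)$ samples in total if one pair satisfies Theorem 3.

## IV. Comparison with Prior Art

### A. Compressive MBD

The bound $2L^2$ of [1] holds for all coprime pairs on the grid and concerns uniqueness. Tolooshams et al. [3] allow more general compression filters. Their sufficient condition uses at least $2L^2+M-1$ samples, and recovery is performed by a trained network. MULAN [4] treats off-grid delays and an unrestricted source by nonconvex minimization, without a global recovery guarantee. Optimal injectivity bounds are known for generic bilinear measurements [5], but they cover neither (1) nor computation.

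To our knowledge, Theorem 3 is the first polynomial-time guarantee for two channels and an unrestricted source with a subquadratic number of Fourier samples. Unlike the result of [1], it needs random filters.

### B. Other Blind Sparse Models

The guarantees of [6]–[9] use complete outputs from many channels. Blind super-resolution by lifting [10], [11] places the unknown waveforms in a known random subspace. The ESPRIT analysis of [12] uses multiple snapshots and a slowly varying pulse spectrum. In our setting, the values $S(k)$ are unrelated nonzero numbers.

### C. Tools Used

We use the cross-relation [2], Bézout identities as in multichannel equalization [13], and the matrix pencil method [14], [15]. Powers of the sinc function are standard windows in sparse Fourier algorithms; see, for example, [16]. Our duration argument is a quantitative relative of Titchmarsh's convolution theorem [17]. The use of localized interpolating polynomials in the proof of Theorem 3 follows [18]. The new ingredient is the splitting procedure of Lemma 2 and its recursive use.

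## V. Recovery by Splitting

We may assume that $\kappa$ exceeds any fixed absolute constant, since otherwise the probability bounds are empty. Increasing $J$ if necessary, we assume $J\ge30$. Put
$$\lambda=\lceil106\log\kappa\rceil,\qquad\Lambda=e^\lambda,\qquad R=\kappa^4 .$$
Let $A$ be a large absolute integer, fixed last. In expressions $\Lambda^C$, the exponent does not depend on $A$. Applying (A4) to the difference of two columns shows that the delays within a filter are at least $\kappa^{-5/2}$ apart.

### A. Windows and Regular Filters

For $0<v\le1/100$ and an integer $p\ge A\lambda$, the *window* $g$ is the $p$-fold convolution of the uniform density on $[-v/p,v/p]$. Put
$$\delta=e^{-p},\qquad B=ep/v .$$
We use only windows with $3pB\le R$. The function $g$ is a probability density on $[-v,v]$, bounded by $B$. Its transform is $(\sin(v\omega/p)/(v\omega/p))^p$. Hence, for real $\omega$ and $s$,
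$$
|\hat g(\omega-\mathrm js)|\le e^{|s|v}\,\delta\,(B/|\omega|)^p\ \ \text{if }|\omega|\ge B,\qquad 
\hat g(\omega)\ge\delta^{1/20}\ \ \text{if }|\omega|\le\frac p{2v}. \tag{2}
$$
Each algorithm uses a family $\mathcal G$ of at most $\kappa$ windows that does not depend on the amplitudes.

A *run* is the restriction of one filter to a nonempty set of consecutive taps. For a run $u$ with first delay $l$ and last delay $r$, define
$$P_u^+(z)=\sum a\,e^{-z(\tau-l)},\qquad P_u^-(z)=\sum a\,e^{-z(r-\tau)},$$
where the sums range over its taps $(a,\tau)$. Two runs are *disjoint* if they share no tap; they may belong to the same filter. For disjoint runs, put
$$W(u,w)=\hat u(1)\hat u(-1)\hat w(0)^2-\hat w(1)\hat w(-1)\hat u(0)^2 .$$
Let $\mathbb D=\{z:\operatorname{Re}z\ge0,\ |z|\le R\}$.

**Definition 2 (Regularity).** The filters are *regular* if the following hold for every run $u$, every run $w$ disjoint from $u$, and both signs.

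- **(R1)** $|\hat u(k)|\ge1/\Lambda$ for all integers $|k|\le R$.
- **(R2)** $|P_u^\pm|+|P_w^\pm|\ge1/\Lambda$ on $\mathbb D$.
- **(R3)** Every interval $[s_0,s_0+1]$ with $s_0\ge0$ contains an $s$ such that $|P_u^\pm|\ge1/\Lambda$ on $\mathbb D\cap\{\operatorname{Re}z=s\}$.
- **(R4)** $|(g*g*u)(\tau)|\ge1/\Lambda$ for all $g\in\mathcal G$ and all delays $\tau$ of $u$.
- **(R5)** $|W(u,w)|\ge1/\Lambda$ unless $u$ and $w$ are both single taps.

**Lemma 1.** *Under (A1), (A3) and (A4), conditions (R1)–(R5) hold with $2/\Lambda$ in place of $1/\Lambda$, with probability at least $1-C/\kappa$.*

This is the only use of the randomness of the amplitudes. From now on the filters are regular. By (R1), all amplitudes have modulus at least $1/\Lambda$, and for $\varepsilon\le1/(2\Lambda)$,
$$
\big|Y_2(k)/Y_1(k)-\hat x_2(k)/\hat x_1(k)\big|\le\Lambda^3\varepsilon,\qquad |k|\le\min\{K,R\}. \tag{3}
$$

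Regularity also gives a *singleton test*. Let $f=\hat w/\hat u$ for disjoint runs $u,w$. The quantity $f(1)f(-1)-f(0)^2$ vanishes if both runs are single taps. Otherwise its modulus is at least $\Lambda^{-1}L^{-4}\ge\Lambda^{-2}$, by (R5). Estimates of $f$ with error $\Lambda^{-A/2}$ therefore distinguish the two cases.

### B. The Splitting Procedure

Let $u=(u_1,u_2)$ be a pair of disjoint runs. Suppose that we know intervals $E_1,E_2$ of length $d\le1$ that contain $u_1,u_2$ after an unknown common shift. Take $g\in\mathcal G$ with $v\le d/100$. Suppose also that we have estimates $f_k$, $k\in\mathcal K$, of $\hat u_2(k)/\hat u_1(k)$ with error at most $\eta$, in one of two forms:

- **(a) Full band:** $\mathcal K=\{k\in\mathbb Z:|k|\le B\}$ and $\eta=\delta$.
- **(b) Short band:** $d\le1/30$, $\mathcal K=\{0,\dots,N_0-1\}$ with $N_0=\lceil30Bd\rceil$, and $\eta=\Lambda^{-2N_0}$.

For a pair $\mu=(\mu_1,\mu_2)$ of compactly supported $L^2$ functions, define
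$$
\mathcal N(\mu)^2=\|\mu_1\|_2^2+\|\mu_2\|_2^2+\eta^{-2}\sum_{k\in\mathcal K}|\hat\mu_2(k)-f_k\hat\mu_1(k)|^2 . \tag{4}
$$

**Algorithm 1 (Split).**

1. Consider all intervals $I_n\subset E_n+[-2v,2v]$ with endpoints in $v\mathbb Z$. Call $(I_1,I_2)$ feasible if it supports some $\mu$ with $\hat\mu_1(0)=1$ and $\mathcal N(\mu)\le\Lambda^2$. Choose a feasible pair of least total length.
2. Extend each $I_n$ by $53v$ on both sides. In the remaining steps, $\mu$ is supported on these extended intervals.
3. In channel $n$, mark $t\in v\mathbb Z$ if $\sup_{\mathcal N(\mu)\le1}|(g*\mu_n)(t)|\ge\Lambda^{-2}$. Divide the marked points into groups by cutting at every gap longer than $300v$.
4. For each integer $|k|\le p/(2v)$, minimize $\mathcal N(\mu)$ subject to $\hat g(k)\hat\mu_1(k)=1$. For each group in channel $n$, integrate $(g*\mu_n)(t)e^{-\mathrm jkt}$ over the convex hull of the group, extended by $104v$ on both sides.

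The quadratic form (4) is the identity plus a form of rank at most $|\mathcal K|$. Each optimization above therefore reduces to a linear system of size $|\mathcal K|$. All required integrals involve exponentials and piecewise polynomials, and have closed forms. The running time is $\mathrm{poly}(|\mathcal K|,p,d/v)$ for each frequency $k$ processed in Step 4. We process only the frequencies that are used later.

**Lemma 2 (Splitting).** *For regular filters and input of the form (a) or (b), the groups of Algorithm 1 correspond to a partition of $u_1$ and $u_2$ into runs, called pieces, with the following properties.*

1. *Consecutive taps more than $600v$ apart belong to different pieces.*
2. *After one common shift, each piece with $m$ taps lies in a known interval of length at most $600vm$.*
3. *If $w,w'$ are any two runs among $u_1$, $u_2$ and the pieces, the output determines $\hat w(k)/\hat w'(k)$ with error at most $\delta^{1/2}$ for all integers $|k|\le p/(2v)$.*

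We also need a standard perturbation bound for the matrix pencil method.

**Lemma 3.** *Let $y$ be a scaled and shifted copy of $x_n$, with delays in $[-1,1]$ and amplitudes of modulus in $[1/\Lambda,\Lambda]$. Given $\hat y(0),\dots,\hat y(2J-1)$ with error $\eta\le\Lambda^{-C}$, the matrix pencil method returns the delays and amplitudes with error at most $\Lambda^C\eta$.*

*Proof.* Let $V$ be the Vandermonde matrix of $y$. Let $D$ and $\Omega$ be the diagonal matrices of its amplitudes and its nodes $e^{-\mathrm j\tau}$. The $J\times J$ Hankel matrices of the samples are $G_0=VDV^{\mathsf T}$ and $G_1=VD\Omega V^{\mathsf T}$. Hence $G_1G_0^\dagger=V\Omega V^\dagger$. The nonzero eigenvalues of this matrix are the nodes, and it has an eigenbasis with condition number at most $\Lambda^C$. Also $\|G_0^\dagger\|\le\kappa^2\Lambda$.

Truncate the perturbed $G_0$ to rank $L$. For matrices of equal rank, $\|\tilde G^\dagger-G^\dagger\|\le2\|\tilde G^\dagger\|\|G^\dagger\|\|\tilde G-G\|$ [19]. Thus $G_1G_0^\dagger$ changes by at most $\Lambda^C\eta$. The nodes are at least $\kappa^{-3}$ apart. By the Bauer–Fike theorem [19] and continuity, the $L$ eigenvalues of largest modulus match them with error $\Lambda^C\eta$. Least squares then gives the amplitudes. ∎

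### C. Proof of Theorem 1

*Step 1: Clusters are small.* Suppose that an interval of length $1/J$, with center $c$, contains $m'+1\ge3$ delays of $x_n$. Choose a unit vector $b$ on these delays with $\sum_\ell b_\ell(\tau_{n\ell}-c)^i=0$ for $0\le i<m'$. Taylor's formula gives
$$1/\kappa\le\|V_nb\|\le\sqrt{JL}\;2^{-m'}/m'!\le\kappa e^{-m'} .$$
Hence such an interval contains at most $2\lambda+1$ delays.

*Step 2: The first split.* Put
$$m=6\lambda,\qquad T=\lceil\log_{3/2}m\rceil,\qquad p_i=A\lambda\,(4\cdot10^5m\lambda)^{T-i}\quad(0\le i\le T).$$
Apply Algorithm 1 to $(x_1,x_2)$ in the form (a), with $d=1$, $v=1/(2000\lambda J)$ and $p=p_0$. Since $p_0=\lambda^{O(\log\lambda)}$, we have $B\le K$, and (3) supplies the required accuracy.

A piece cannot contain $2\lambda+2$ consecutive taps, because they would span at most $600v(2\lambda+1)<1/J$. So each piece has at most $3\lambda$ taps and lies in a known interval of length $1/J$. Choose any two pieces. They form the pair at depth $1$ and have at most $m$ taps in total.

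*Step 3: Recursion.* Given a pair at depth $i$, apply the singleton test, and stop if it passes. If it fails and $i\le T$, set $d=1/J$ and apply Algorithm 1 in the form (b), with $v=d/(1200m)$ and $p=p_i$. Here $N_0\le10^5mp_i$. The preceding split supplies the ratios on $\mathcal K$ with error $e^{-p_{i-1}/2}\le\Lambda^{-2N_0}$, as required.

If only two pieces are returned, they are the original runs, now located in intervals of length $d/2$. Halve $d$ and repeat with the same data. One of the runs has two taps, so $d$ cannot fall below $\kappa^{-5/2}$. After $O(\lambda)$ repetitions there are therefore at least three pieces. Take any three, and process the three pairs among them at depth $i+1$.

One of these pairs has at most two thirds of the taps of its parent. A pair that fails the test has at least three taps. Hence some branch passes the test within $T$ splits.

There are at most $C\lambda3^T=\mathrm{poly}(\lambda)$ calls, each costing $\mathrm{poly}(K)$. The windows belong to a fixed family of size $O(\lambda T)$. For large $\kappa$ they satisfy $3pB\le Cp_0^2\lambda\kappa^{5/2}\le R$.

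*Step 4: Non-blind recovery.* Let $w$ be a single tap from a pair that passes the test. Every split supplies ratios for $|k|\le2J$. Along the successful branch, $\hat x_n(k)/\hat w(k)$ is a telescoping product of at most $T+1$ such ratios. By (R1), each has relative error at most $\Lambda^{2-A/2}$.

The function $\hat x_n/\hat w$ is the transform of a scaled and shifted copy of $x_n$, with the same scaling and shift in both channels. Lemma 3 and renormalization give error at most $\Lambda^{C-A/2}\le\Lambda^{-3}$.

*Step 5: Exactness on the grid.* Let $\varepsilon=0$. Rounding gives the delays. It remains to show that the equations $\hat x_2(k)\hat y_1(k)=\hat x_1(k)\hat y_2(k)$, $|k|\le K$, have only multiples of $x$ as solutions on these delays.

Otherwise there is a solution $y$ that vanishes at the first tap of $x_1$ and whose largest amplitude has modulus $\Lambda^{-2}$. By the margin in Lemma 1, the pair $(1-\Lambda^{-2})x+y$ is regular. It gives the algorithm the same ratios as $x$. The common output is then within $\Lambda^{-3}$ of two normalized pairs that differ by at least $\Lambda^{-2}$, a contradiction. ∎

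### D. Proof of Theorem 2

Take $p=A\lambda$ and $v=\min\{\Delta/1000,\ p/(4J)\}$. Then $B\le K$ and $\delta=\Lambda^{-A}\ge\kappa^{-C}$, so we may assume $\varepsilon\le\delta^2$. Apply Algorithm 1 once, in the form (a).

The two isolated taps become pieces. Applying the singleton test to all pairs of pieces therefore finds a single tap. As in Step 4 above, we obtain the filters with error $\Lambda^C\delta^{1/2}$.

To refine this estimate, choose a tap of the estimated $x_1$ that is $(3\Delta/4)$-isolated. The corresponding true tap is $(\Delta/2)$-isolated. Normalize it to amplitude $1$ and delay $0$. Let $\theta$ list the real parameters of all other taps, let $x_\theta$ be the resulting pair, and let $\theta^*$ be the true value. Define
$$F(\theta)=\big(\hat x_{\theta,2}(k)-f_k\hat x_{\theta,1}(k)\big)_{k\in\mathcal K}.$$

We first bound the Jacobian of $F$ from below. For $\theta$ close to $\theta^*$, put $y=x_\theta-x_{\theta^*}$ and $\mu=g*y$. Then
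$$\mathcal N(\mu)\le\Lambda^C\|\theta-\theta^*\|+\delta^{-1}\|F(\theta)-F(\theta^*)\|.$$
By Lemma 4 in Section VI, $g*\mu$ is uniformly within $\Lambda^C\delta\mathcal N(\mu)$ of $H*x_{\theta^*}$ for some $H$ supported on $[-3v,3v]$. On this interval, $g*\mu_1=0$ and $H*x_{\theta^*,1}=H$. Hence $H$, and therefore $g*\mu$, is bounded by $\Lambda^C\delta\mathcal N(\mu)$. By (2),
$$|\hat y_n(k)|\le\Lambda^C\delta^{9/10}\mathcal N(\mu),\qquad0\le k<2J .$$
The pencil method returns $x_\theta$ from its exact samples. Lemma 3 thus gives $\|\theta-\theta^*\|\le\Lambda^C\delta^{9/10}\mathcal N(\mu)$. For large $A$ we conclude that
$$\|\theta-\theta^*\|\le\delta^{-1/5}\|F(\theta)-F(\theta^*)\| .$$
So the real Jacobian $F'(\theta^*)$ has smallest singular value at least $\delta^{1/5}$.

The initial estimate $\theta_0$ lies in the ball of radius $\delta^{1/3}$ about $\theta^*$. On this ball $F'$ varies by at most $\Lambda^C\delta^{1/3}$. Moreover, $\|F(\theta^*)\|\le\Lambda^C\varepsilon$ by (3). The iteration $\theta_{i+1}=\theta_i-F'(\theta_0)^\dagger F(\theta_i)$ therefore remains in the ball and satisfies
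$$\|\theta_{i+1}-\theta^*\|\le\tfrac12\|\theta_i-\theta^*\|+\Lambda^C\delta^{-1/5}\varepsilon .$$
Renormalizing as in Definition 1 multiplies errors by at most $\Lambda^C$, which proves the stated bound.

On the grid with $\varepsilon=0$, the delays follow by rounding after $O(\log M)$ iterations. The equation $F=0$ is then linear in the amplitudes. Its solution is unique because $F'(\theta^*)$ is injective. ∎

### E. Proof of Theorem 3

We may assume that $L$ is large in terms of $\rho$, and implied constants may depend on $\rho$. In case 2, draw the delays independently and uniformly from the grid. They are distinct with probability at least $1/2$, and conditioning on this event gives a uniform subset. It thus suffices to bound the failure probabilities for independent delays in one filter.

*An isolated tap.* Put $\Delta=(\log L)/(24\rho L)$. A delay falls within $\Delta$ of a given point with probability at most $3\rho\Delta$. The expected number of $\Delta$-isolated taps is therefore at least $L(1-3\rho\Delta)^L\ge L^{3/4}$. Moving one delay changes this number by at most $5$. By the bounded differences inequality, it is zero with probability at most $\exp(-2\sqrt L/25)$.

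*Conditioning.* Put $b=(\log L)/L$. Call $i$ a neighbor of $\ell$ if $0<|\tau_i-\tau_\ell|\le b$, and let
$$\Pi_\ell=\prod_{i\text{ neighbor of }\ell}\frac{2b}{|\tau_i-\tau_\ell|}.$$
In both models, $\mathbb P(0<|\tau_i-\tau_\ell|\le t\mid\tau_\ell)\le2\rho t$. Hence
$$\mathbb E\,\Pi_\ell^{1/2}\le\Big(1+\int_0^b(2b/t)^{1/2}\,2\rho\,dt\Big)^L\le L^{6\rho}.$$
With probability at least $1-1/L$, every $\Pi_\ell$ is at most $\Pi=L^{12\rho+4}$. Each factor is at least $2$, so each tap then has $O(\log L)$ neighbors.

Let $h=\lceil1/b\rceil$ and $p'=\lceil\log_2(2L\Pi)\rceil$. Define
$$
\phi_\ell(t)=\Big(\frac1{7h}\sum_{k=0}^{7h-1}e^{-\mathrm jk(t-\tau_\ell)}\Big)^{p'}\prod_{i\text{ neighbor of }\ell}\frac{\sin h(t-\tau_i)}{\sin h(\tau_\ell-\tau_i)} .
$$
This trigonometric polynomial has degree $O(L)$, and its coefficients have $\ell_1$ norm at most $\Pi$. It equals $1$ at $\tau_\ell$ and vanishes at the neighbors. At every other delay, the average in parentheses has modulus at most $1/2$, so $|\phi_\ell|\le1/(2L)$.

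Multiply each $\phi_\ell$ by a power of $e^{-\mathrm j(t-\tau_\ell)}$, so that its frequencies lie in $\{0,\dots,J-1\}$ with $J=O(L)$. The coefficient vectors form a matrix $Q$ with $\|QV_n-I\|\le1/2$ and $\|Q\|\le\sqrt L\,\Pi$. Thus (A4) holds with $\kappa=L^{O(1)}$. Since $J+\Delta^{-1}\log\kappa=O(L)$, Theorem 2 completes the proof. ∎

## VI. Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

There are at most $2\kappa^2$ runs. Each of $\hat u(k)$, $P_u^\pm(z)$ and $(g*g*u)(\tau)$ is an affine function of one amplitude, with slope of modulus at least $1$. For the last quantity, this follows from $(g*g)(0)=\|g\|_2^2\ge1/(2v)$. By (A3), each has modulus below $t$ with probability at most $\kappa t$.

Put $r_0=\kappa^{-11}$, and choose an $(r_0/2)$-net of $\mathbb D$ with $O(\kappa^{30})$ points. Outside an event of probability $C/\kappa$, the quantities in (R1) and (R4), and all values of $P_u^\pm$ on the net, have modulus at least $\kappa^{-34}$.

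Let $P=P_u^\pm$. We have $|P(z)|\le Le^{|z|}$ and $|P(0)|=|\hat u(0)|\ge\kappa^{-34}$. By Jensen's formula, $P$ has at most $CR$ zeros in $|z|\le R+1$.

Suppose that $z\in\mathbb D$ is at distance at least $r_0$ from all zeros. Then $\log(3L/|P|)$ is positive and harmonic on the open disc of radius $r_0$ about $z$. Harnack's inequality, applied with the nearest net point $z'$, gives
$$
|P(z)|\ge|P(z')|^3/(3L)^2\ge\kappa^{-105}. \tag{5}
$$
Since $2CRr_0<1$, every unit interval contains an $s$ at distance at least $r_0$ from the real parts of these zeros. This proves (R3).

For (R2), condition on the amplitudes of $w$, with $|\hat w(0)|\ge\kappa^{-34}$. At each zero of $P_w^\pm$ in $|z|\le R+1$, the probability that $|P_u^\pm|\le4Lr_0$ is at most $4\kappa^2r_0$. The sum over all zeros and pairs of runs is at most $C/\kappa$. The derivative of $P_u^\pm$ is bounded by $3L$ on $\operatorname{Re}z\ge-1$. Outside the exceptional event, we therefore have $|P_u^\pm(z)|\ge Lr_0$ whenever $z\in\mathbb D$ is within $r_0$ of a zero of $P_w^\pm$. At all other points of $\mathbb D$, (5) applies to $P_w^\pm$.

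For (R5), assume by symmetry that $u$ has at least two taps. As a function of one amplitude of $w$, $W(u,w)$ is a quadratic with leading coefficient
$$\hat u(1)\hat u(-1)-\hat u(0)^2=\sum_{i<i'}2\big(\cos(\tau_i-\tau_{i'})-1\big)a_ia_{i'} .$$
This expression is multilinear, and each of its coefficients has modulus at least $\kappa^{-5}/2$. Apply (A3) successively to two amplitudes of $u$, and then at the two roots of the quadratic. We obtain $|W|\ge\kappa^{-5}t^4/2$ except with probability $4\kappa t$. Take $t=\kappa^{-6}$ and sum over pairs.

All the lower bounds obtained are at least $\kappa^{-105}\ge2/\Lambda$. ∎

### B. Approximate Solutions Have a Common Factor

We use the setting of Section V-B. A common shift does not change the ratios, so we may assume that $u_n$ lies in $E_n$. Let $l_n$ and $r_n$ be its first and last delays.

We need Carleson's corona theorem with a polynomial bound [20, Ch. VIII], [21]. It states that if $F_1,F_2,F_3$ are analytic on a half-plane, $|F_i|\le1$, and $\sum|F_i|\ge\gamma>0$, then there are analytic $U_i$ with $\sum U_iF_i=1$ and $|U_i|\le C\gamma^{-4}$.

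**Lemma 4.** *Let $\mu_n$ be supported in $E_n+[-d,d]$. Suppose that $\nu_n=g*\mu_n$ is supported in $[l_n+\alpha,r_n+\beta]$ for $n=1,2$. Then there is a function $H$, supported in $[\alpha,\beta]$ and zero if $\beta<\alpha$, such that*
$$\|H\|_\infty\le\Lambda^C\mathcal N(\mu),\qquad\|\nu_n-H*u_n\|_\infty\le\Lambda^C\delta\,\mathcal N(\mu)\quad(n=1,2).$$
*The statement remains valid after a common shift of $u_1$ and $u_2$.*

*Proof.* Normalize $\mathcal N(\mu)=1$, and put $q=u_2*\mu_1-u_1*\mu_2$. This function is supported in an interval of length $4d$, and $\|q\|_1\le4L$. By (4), $|\hat q(k)|\le3L\eta$ on $\mathcal K$. We first show that
$$
\int|\hat g\hat q|\,d\omega\le\Lambda^C\delta . \tag{6}
$$
The range $|\omega|>B$ is covered by (2).

In case (a), $g*q$ is supported in an interval shorter than $2\pi$. Parseval's identity and (2) give
$$\int|\hat g\hat q|^2\,d\omega=\sum_{k\in\mathbb Z}|\hat g(k)\hat q(k)|^2\le\Lambda^C\delta^2 .$$
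The Cauchy–Schwarz inequality on $[-B,B]$ yields (6).

In case (b), translate $q$ into $[-2d,2d]$, which leaves $|\hat q|$ unchanged. The $N_0$th derivative of $\hat q$ is then bounded by $4L(2d)^{N_0}$. Polynomial interpolation on $\mathcal K$ gives, for $|\omega|\le B$,
$$
|\hat q(\omega)|\le3L\eta\,(B+N_0)^{N_0}+4L\Big(\frac{2ed(B+N_0)}{N_0}\Big)^{N_0}\le7Le^{-N_0}.
$$
Here we used $B+N_0\le\Lambda$, $d\le1/30$ and $N_0\ge30Bd$. Since $N_0\ge p$, (6) follows. A common shift of $u$ does not affect (6).

Now put $\Phi(z)=(z/(z+eB))^p$. On the right half-plane, $|\Phi|\le1$, and $|\Phi|\ge1/e$ when $|z|\ge3pB$. Also $|\Phi(\mathrm j\omega)|\le\delta$ for $|\omega|\le B$. With (2), this gives
$$
\int|\Phi(\pm\mathrm j\omega)\hat g(\omega)|\,d\omega\le4B\delta . \tag{7}
$$
By (R2) and the corona theorem, there are analytic $U_i$, bounded by $\Lambda^C$, with
$$U_1P_{u_1}^++U_2P_{u_2}^++U_3\Phi=1 .$$
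Set $\Gamma_n(\omega)=U_n(\mathrm j\omega)e^{\mathrm j\omega l_n}$. Almost everywhere on the imaginary axis,
$$
\Gamma_1\hat u_1+\Gamma_2\hat u_2+U_3\Phi=1 . \tag{8}
$$

Define $H^+$ by $\hat H^+=\Gamma_1\hat\nu_1+\Gamma_2\hat\nu_2$. Bounded analytic multipliers are causal, so $H^+$ vanishes on $(-\infty,\alpha)$. Also $|\hat H^+|\le\Lambda^C|\hat g|$, so $H^+$ is continuous and bounded by $\Lambda^C$. From (8),
$$
\hat\nu_1-\hat H^+\hat u_1=\Gamma_2\hat g\hat q+U_3\Phi\hat\nu_1,\qquad
\hat\nu_2-\hat H^+\hat u_2=-\Gamma_1\hat g\hat q+U_3\Phi\hat\nu_2 .
$$
By (6) and (7), both differences have $L^1$ norm at most $\Lambda^C\delta$.

Reversing time and using $P_{u_n}^-$ gives a function $H^-$ with the same bounds that vanishes on $(\beta,\infty)$. Multiply (8) by $\hat H^+-\hat H^-$. Each of the three terms on the left has $L^1$ norm at most $\Lambda^C\delta$. Hence $\|H^+-H^-\|_\infty\le\Lambda^C\delta$, and so $|H^+|\le\Lambda^C\delta$ on $(\beta,\infty)$. The restriction of $H^+$ to $(-\infty,\beta]$ is the required $H$. ∎

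### C. Proof of Lemma 2

*Feasibility.* The residuals of $g*u$ in (4) are at most $L\eta$. Therefore
$$
\mathcal N(g*u)\le\Lambda, \tag{9}
$$
and the same holds for every common shift of $u$. By (R1), $g*u/\hat u_1(0)$ is feasible in Step 1, on intervals of lengths at most $r_n-l_n+4v$.

For the intervals chosen in Step 1, write $I_n+[-v,v]=[l_n+\alpha_n,\ r_n+\beta_n]$. Minimality gives
$$
(\max\beta_n-\min\alpha_n)+(\min\beta_n-\max\alpha_n)\le12v . \tag{10}
$$

*The intervals are aligned.* Let $Z\le3$ be the diameter of $\{\alpha_1,\alpha_2,\beta_1,\beta_2\}$. We claim that $Z\le100v$. Suppose otherwise.

Denote the two brackets in (10) by $D$ and $D'$. Then
$$Z\le\max\{D,-D',D-D'\}\le12v+2\max\{-D',0\}.$$
Hence $\max\alpha_n-\min\beta_n\ge Z/2-6v$. The midpoint $t_0$ of $[\min\beta_n,\max\alpha_n]$ thus satisfies
$$\max\alpha_n-v\ge t_0+Z/5,\qquad\min\beta_n+v\le t_0-Z/5 .$$

Let $\mu$ be feasible for $(I_1,I_2)$. Lemma 4, with $\alpha=\min\alpha_n$ and $\beta=\max\beta_n$, gives $\nu_n=H*u_n+\zeta_n$ with $\|\zeta_n\|_\infty\le\Lambda^C\delta$. All supports have bounded length. Since $\hat\nu_1(0)=1$, it follows that
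$$
|\hat H(0)|\ge1/(2L). \tag{11}
$$

Choose $n$ with $\alpha_n$ maximal, and let $C_1$ be a large absolute constant. By (R3), choose $s\in[5C_1\lambda/Z,\ 5C_1\lambda/Z+1]$ such that $|P_{u_n}^+(s+\mathrm j\omega)|\ge1/\Lambda$ for $|\omega|\le B$. These points lie in $\mathbb D$ when $A\ge C_1$. Put $\varphi(t)=e^{-s(t-t_0)}(g*H)(t)$. Then
$$
\hat\varphi(\omega)P_{u_n}^+(s+\mathrm j\omega)=\int e^{-\mathrm j\omega t}e^{-s(t-t_0)}\,(g*\nu_n-g*\zeta_n)(t+l_n)\,dt .
$$
The term containing $\nu_n$ is supported on $t\ge t_0+Z/5$, where the exponential weight is at most $\Lambda^{-C_1}$. The term containing $\zeta_n$ is supported on $t\ge t_0-2Z$, where the weight is at most $\Lambda^{11C_1}$. This bounds $\hat\varphi$ on $[-B,B]$.

Outside that band, the complex estimate in (2) gives $\int_{|\omega|>B}|\hat\varphi|\le\Lambda^{C+11C_1}\delta$. By Fourier inversion,
$$\|\varphi\|_\infty\le\Lambda^{C-C_1}+\Lambda^{C+11C_1}\delta ,$$
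with $C$ independent of $C_1$. Choosing first $C_1$ and then $A$ makes the right side at most $\Lambda^{-2}$.

Thus $|g*H|\le\Lambda^{-2}$ on $t\le t_0$. The time-reversed argument, applied to the channel with minimal $\beta_n$, gives the same bound on $t\ge t_0$. Hence $|\hat H(0)|=|\int g*H|\le C\Lambda^{-2}$, which contradicts (11). The claim follows.

Shift $u$ so that $|\alpha_n|,|\beta_n|\le50v$. The extended intervals of Step 2 then contain $[l_n-2v,r_n+2v]$ and are contained in $[l_n-102v,r_n+102v]$. By Lemma 4, every $\mu$ supported on them satisfies
$$
\|g*\mu_n-H*u_n\|_\infty\le\Lambda^C\delta\,\mathcal N(\mu)\quad(n=1,2) \tag{12}
$$
for some $H$ supported in $[-103v,103v]$.

*The groups determine pieces.* Let $t\in v\mathbb Z$ be within $v$ of a delay $\tau$ of $u_n$. The shift of $g*u$ by $t-\tau$ is supported on the extended intervals. By (9) and (R4), $t$ is marked. If instead $t$ is farther than $103v$ from every delay of $u_n$, then (12) shows that $t$ is not marked.

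Assign each tap to the group of the marked points within $v$ of it. This partitions the taps into runs. Every marked point is within $103v$ of a tap assigned to its own group, so no run is empty.

A gap longer than $506v$ between consecutive taps produces a gap longer than $300v$ between marked points. This proves property 1. A piece with $m$ taps lies in the convex hull of its group, extended by $v$ on both sides. That interval has length at most $506v(m-1)+208v$, which proves property 2.

*The ratios.* Fix an integer $|k|\le p/(2v)$. The pair $g*u/(\hat g(k)^2\hat u_1(k))$ satisfies the constraint of Step 4. By (2), (9) and (R1), the minimizer has $\mathcal N(\mu)\le\Lambda^2\delta^{-1/10}$. Let $H$ be given by (12).

The integration intervals within one channel are disjoint, and the interval of a piece $w$ contains the support of $H*w$. The computed integral $c_w(k)$ therefore satisfies
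$$c_w(k)=\hat H(k)\hat w(k)+O(\Lambda^C\delta^{9/10}),\qquad1=\hat H(k)\hat u_1(k)+O(\Lambda^C\delta^{9/10}).$$
By (R1), $c_w(k)$ estimates $\hat w(k)/\hat u_1(k)$ with error $\Lambda^C\delta^{9/10}$. Summing over the pieces of $u_2$ gives the corresponding estimate for $u_2$. Taking quotients loses another factor $\Lambda^C$, so the error is at most $\delta^{1/2}$ for large $A$. This proves property 3. ∎

## VII. Conclusions

For random sparse filters, two channels and $O(L)$ consecutive Fourier samples allow blind recovery in polynomial time, for any source that does not vanish at the samples. For fixed delays and random amplitudes, an unknown source costs at most a subpolynomial factor in the number of noiseless samples, whenever the non-blind problem is polynomially well conditioned. The constants in our algorithms are large, and we have not evaluated them numerically. The present arguments do not decide whether $O(L)$ consecutive samples identify all coprime pairs, or whether polynomial noise tolerance is possible without isolated taps.
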